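\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Hyperprior-independent variance and tail bounds for Mat\'ern fields in two and three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\sloppy

\begin{abstract}
We study how heavy a hyperprior on the length-scaling can make the marginals of a Mat\'ern field that is defined by a stochastic partial differential equation with fixed amplitude.
The field is evaluated either at a uniformly distributed point of a bounded Lipschitz domain with the Dirichlet condition, or at a fixed point of the whole space under a stationary hyperprior.
Each realisation of the length-scaling is assumed to be bounded away from zero and infinity on bounded sets, with no control of the bounds.
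In dimensions two and three, no such hyperprior raises the variance above the value $\tau^2$ of the constant-parameter field.
In the plane, the largest possible probability of exceeding $\tau t$, $t\ge1$, lies between constant multiples of $t^{1/2}e^{-2\sqrt2\,t}$ and $te^{-2\sqrt2\,t}$.
In dimension three its logarithm is of order $-t^{4/3}$, while in dimension one the tail can decay arbitrarily slowly.
As applications in dimensions two and three, we prove mean-square convergence of the Dirichlet finite difference scheme for continuous length-scalings without moment conditions, and we construct a depth-invariant prior with the exponential link, assuming $\tau<\sqrt2$ in the plane.
\end{abstract}

\section{Introduction}

Unknowns in Bayesian inversion often combine smooth regions with localised features of high contrast, which a stationary Gaussian prior describes poorly.
One remedy is a heavy-tailed prior, such as the Cauchy priors of Markkanen et al.\ 2019 \cite{Markkanen}.
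Another is to keep a conditionally Gaussian prior and to make its parameters random.
Roininen, Girolami, Lasanen and Markkanen \cite{RGLM} follow the second route. Building on Lindgren et al.\ 2011 \cite{Lindgren}, they define the unknown $v$ by
\begin{equation}\label{eq:spde}
\left(1-\ell(x)^2\Delta\right)v=\sigma\,\ell(x)^{d/2}\,w,
\end{equation}
where $w$ is white noise, $\sigma>0$ is a constant, and the length-scaling $\ell$ is drawn from a hyperprior.
They obtain mean-square convergence of a finite difference scheme when $\ell$ is log-normal, or is confined between two fixed positive constants.

The factor $\ell^{d/2}$ makes the variance of the stationary solution equal to a number $\tau^2$ that is the same for all constant $\ell$.
When $\ell$ varies, the conditional variance varies with it, and $v(x)$ becomes a scale mixture of Gaussians.
One might expect that wilder hyperpriors, or more layers of them, give ever larger variances and heavier tails.
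In this paper, we determine how far this can go.

The answer depends on the dimension.
Let $X$ be a uniformly distributed point of a bounded domain with the Dirichlet condition, or a fixed point of $\R^d$ when the hyperprior is stationary.
We take suprema over all hyperpriors whose realisations are bounded away from zero and infinity on bounded sets. Then, as $t\to\infty$,
\begin{center}
\begin{tabular}{c|ccc}
 & $d=1$ & $d=2$ & $d=3$\\ \hline
$\sup\E\,v(X)^2$ & $\infty$ & $\tau^2$ & $\tau^2$\\
$\sup\PP(|v(X)|>\tau t)$ & $1$ & $e^{-2\sqrt2\,t+O(\log t)}$ & $e^{-\Theta(t^{4/3})}$
\end{tabular}
\end{center}
In the plane we also find, up to constant factors, the largest fraction of the domain on which the conditional variance can exceed $\lambda\tau^2$, $\lambda\ge1$. It is $\lambda e^{-4\lambda}$.
Thus the hypermodel can have Cauchy-like marginals on the line, but not in the dimensions used in imaging.

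Equation \eqref{eq:spde} has since been used in sparse hierarchical inference (Monterrubio-G\'omez et al.\ 2020 \cite{Monterrubio}), and it and its variants have been iterated to give deep priors (Dunlop et al.\ 2018 \cite{Dunlop}, Emzir et al.\ 2021 \cite{Emzir}, Latz et al.\ 2024 \cite{Latz}).
The ergodicity theorem of \cite{Dunlop} for this construction assumes a link function that is bounded from above and below.
To our knowledge, the available bounds on the size of $v$ all depend on the extreme values or the moments of $\ell$.
The question does not arise for the covariance functions of Paciorek and Schervish 2006 \cite{Paciorek}, used in deep form e.g.\ by Broukal et al.\ 2026 \cite{Broukal}, since these have constant variance by construction.
For Bayesian neural networks, Vladimirova et al.\ 2019 \cite{Vladimirova} show that the tails become heavier with each layer. Our bounds hold uniformly in the number of layers.

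The proofs borrow from the theory of Schr\"odinger operators.
The variance bound starts from a known heat trace inequality, which is a form of the monotonicity theorem of Stubbe 2010 \cite{Stubbe} and rests on the sum rules used by Harrell and Stubbe 1997 \cite{Harrell}.
The tail bounds use the landscape function of Filoche and Mayboroda 2012 \cite{Filoche}, and a pointwise estimate by a maximal function in the manner of Hedberg 1972 \cite{Hedberg}.
The planar result resembles the inequality of Moser 1971 \cite{Moser}, and our extremal example is a periodic array of small discs, as in Cioranescu and Murat \cite{Cioranescu}.
The main step is Lemma \ref{lem:small}, which shows that a killed Brownian motion can be likely to die very close to its starting point only for a small set of starting points.

Section \ref{sec:model} fixes the model.
We bound the variance in Section \ref{sec:variance} and the tails in Section \ref{sec:tails}, where we also construct the extremal length-scalings.
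Section \ref{sec:line} contains the one-dimensional counterexamples.
Sections \ref{sec:discrete} and \ref{sec:deep} apply the bounds to discretisation and to deep hypermodels.

\section{Mat\'ern hypermodels and their marginal variance}
\label{sec:model}

Let $d\in\{1,2,3\}$.
We call a measurable function $\ell$ \emph{admissible} if it is bounded away from zero and infinity on bounded sets.
A \emph{hyperprior} is the law of a measurable random field $\ell$ that is independent of $w$ and has admissible realisations.
The bounds may depend on the realisation in any way.
Throughout, $V=\ell^{-2}$, and $c,C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d$.

For a bounded Lipschitz domain $D$, let $H=-\Delta+V$ with the Dirichlet condition, and let $G_D$ be its Green's function.
The solution of \eqref{eq:spde} is
\begin{equation}\label{eq:solution}
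v(x)=\sigma\int G_D(x,y)V(y)^{1-d/4}\,w(dy).
\end{equation}
Since $G_D$ increases with $D$, we can use the same formula for $D=\R^d$, with $G_{\R^d}=\lim_nG_{B(0,n)}$, whenever the integrand is square integrable.
For constant $\ell$ on $\R^d$, the Fourier transform gives the variance
\[
\tau^2=c_d\sigma^2,\qquad c_1=\frac14,\quad c_2=\frac1{4\pi},\quad c_3=\frac1{8\pi}.
\]
In general the variance of $v(x)$ given $\ell$ is $\tau^2\theta_D(x)$, where
\begin{equation}\label{eq:theta}
\theta_D(x)=\frac1{c_d}\int_D G_D(x,y)^2V(y)^{2-d/2}\,dy .
\end{equation}
This factor increases with $D$. It is unchanged when $D$, $x$ and $\ell$ are replaced by $\varepsilon D$, $\varepsilon x$ and $\varepsilon\ell(\cdot/\varepsilon)$.
We drop the subscript when the domain is clear.

We consider two settings.
\begin{itemize}
\item[(D)] $D$ is a fixed bounded Lipschitz domain, the hyperprior is arbitrary, and $X$ is uniform on $D$ and independent of $(\ell,w)$.
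\item[(S)] $D=\R^d$, the hyperprior is stationary, and $X=0$.
\end{itemize}
In both, $v(X)$ has the law of $\tau\,\theta(X)^{1/2}\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $\theta(X)$.
The next lemma allows us to work with deterministic $\ell$ on bounded domains.

\begin{lemma}\label{lem:transfer}
(i) Let $\Phi:[0,\infty]\to[0,\infty]$ be non-decreasing and left-continuous.
If $\int_D\Phi(\theta_D)\,dx\le K|D|$ for all bounded Lipschitz domains $D$ and all admissible $\ell$, then $\E\,\Phi(\theta(X))\le K$ in both settings.

(ii) Let $\ell$ be periodic and admissible. Suppose that, for some $n$, we have $\theta_{B(x,n)}(x)>\lambda$ for all $x$ in a periodic set of density $\delta$.
Then in both settings the supremum of $\PP(\theta(X)>\lambda)$ over hyperpriors is at least $\delta$.
\end{lemma}

\begin{proof}
(i) In setting (D), condition on $\ell$.
In setting (S), take the cube $D=(0,a)^d$.
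We have $\theta_D(x)\ge\theta_{B(x,n)}(x)$ whenever $B(x,n)\subset D$, so stationarity gives
$(a-2n)^d\,\E\,\Phi(\theta_{B(0,n)}(0))\le Ka^d$.
Let $a\to\infty$ and then $n\to\infty$.

(ii) In setting (S), shift $\ell$ by a uniformly distributed point of the period cell.
In setting (D), use $\varepsilon\ell(\cdot/\varepsilon)$ and let $\varepsilon\to0$.
\end{proof}

\section{The largest variance}
\label{sec:variance}

The following lemma is essentially known \cite{Harrell,Stubbe}. We include the short proof.

\begin{lemma}\label{lem:trace}
For every bounded Lipschitz domain $D$ and every admissible $\ell$,
\[
\int_0^\infty(4\pi\beta)^{d/2}\,\Tr\left(Ve^{-\beta H}\right)d\beta\le|D| .
\]
\end{lemma}

\begin{proof}
Let $\phi_j$ be a real orthonormal eigenbasis of $H$ with eigenvalues $E_j$.
Put $p_j=e^{-\beta E_j}$, $Z=\sum_jp_j$ and $a_{jk}=\langle x_1\phi_j,\phi_k\rangle^2$.
The function $x_1\phi_j$ is in the domain of $H$, and $(H-E_j)x_1\phi_j=-2\partial_1\phi_j$. Hence
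\[
\sum_k(E_k-E_j)a_{jk}=1,\qquad \sum_k(E_k-E_j)^2a_{jk}=4\|\partial_1\phi_j\|^2 .
\]
We multiply the first identity by $p_j$, sum over $j$ and symmetrise. This is allowed because $\sum_k|E_k-E_j|a_{jk}\le2\|x_1\phi_j\|E_j^{1/2}$.
Since the logarithmic mean of $p_j$ and $p_k$ is at most their arithmetic mean,
\begin{align*}
Z&=\frac12\sum_{j,k}(p_j-p_k)(E_k-E_j)a_{jk}\\
&\le\frac\beta4\sum_{j,k}(p_j+p_k)(E_k-E_j)^2a_{jk}=2\beta\sum_jp_j\|\partial_1\phi_j\|^2 .
\end{align*}
Adding the inequalities for the $d$ coordinates gives
\[
\Tr\left(Ve^{-\beta H}\right)=\sum_jp_j\left(E_j-\|\nabla\phi_j\|^2\right)\le-Z'(\beta)-\frac d{2\beta}Z(\beta).
\]
So the integrand in the lemma is at most $-z'(\beta)$, where $z=(4\pi\beta)^{d/2}Z$.
Finally $0\le z\le|D|$, because the kernel of $e^{-\beta H}$ is dominated by the free heat kernel.
\end{proof}

\begin{theorem}\label{th:variance}
Let $d=2$ or $3$. For every bounded Lipschitz domain $D$ and every admissible $\ell$,
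\begin{equation}\label{eq:mean}
\int_D\theta_D(x)\,dx\le|D| .
\end{equation}
In both settings (D) and (S), the supremum of $\E\,v(X)^2$ over hyperpriors equals $\tau^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:theta},
\begin{equation}\label{eq:trace}
c_d\int_D\theta_D\,dx=\Tr\left(H^{-1}V^{2-d/2}H^{-1}\right)=\int_0^\infty\beta\Tr\left(V^{2-d/2}e^{-\beta H}\right)d\beta .
\end{equation}
For $d=2$, inequality \eqref{eq:mean} is now Lemma \ref{lem:trace}.

Let $d=3$ and $H_s=-\Delta+sV$.
Let $Q_\beta$ be the law of the Brownian bridge $\gamma$ from $x$ to $x$ of duration $\beta$ (generator $\Delta$), integrated against $(4\pi\beta)^{-3/2}dx$ and restricted to paths that stay in $D$.
Put $A=\int_0^\beta V(\gamma_t)\,dt$.
For bounded $f$, the Feynman--Kac formula and the cyclicity of the trace give
\[
\beta\Tr\left(fe^{-\beta H_s}\right)=\int\left(\int_0^\beta f(\gamma_t)\,dt\right)e^{-sA}\,dQ_\beta .
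\]
On each path we have $\int_0^\beta V(\gamma_t)^{1/2}dt\le(\beta A)^{1/2}$ and
\[
A^{1/2}e^{-A}=\frac1{\sqrt\pi}\int_1^\infty sAe^{-sA}\,\frac{ds}{s\sqrt{s-1}} .
\]
Therefore
\[
\beta\Tr\left(V^{1/2}e^{-\beta H}\right)\le\frac1{\sqrt\pi}\int_1^\infty\beta^{3/2}\Tr\left(sVe^{-\beta H_s}\right)\frac{ds}{s\sqrt{s-1}} .
\]
We integrate in $\beta$ and apply Lemma \ref{lem:trace} to each potential $sV$.
As $\int_1^\infty s^{-1}(s-1)^{-1/2}ds=\pi$, the quantity \eqref{eq:trace} is at most $\sqrt\pi(4\pi)^{-3/2}|D|=c_3|D|$.

Lemma \ref{lem:transfer}(i) now gives $\E\,v(X)^2\le\tau^2$. In particular, \eqref{eq:solution} is well defined in setting (S).
A constant $\ell$ gives equality in setting (S). In setting (D), it gives $\theta_D(x)\to1$ for each $x\in D$ as $\ell\to0$, by scaling.
\end{proof}

\section{The heaviest tails}
\label{sec:tails}

In this section $d=2$ or $3$.
We first bound $\theta$ pointwise by a maximal function, and then construct length-scalings for which $\theta$ is large.

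\subsection{A pointwise bound}

Fix a bounded Lipschitz domain $D$ and an admissible $\ell$, and extend $G=G_D$ by zero outside $D$.
Consider Brownian motion with generator $\Delta$, killed at rate $V$ and on reaching $\partial D$.
Let $\omega_x$ be the law of its position at the time of death, when it starts from $x\in D$. Put
\[
T(x)=\int G(x,y)\,dy,\qquad \mu=\int_D\omega_x\,dx .
\]
Thus $T$ is the mean lifetime, or landscape function, and $\mu$ has total mass $|D|$.
We define
\[
M(x)=\max\Big\{e,\ \sup_{r>0}r^{-d}\mu(B(x,r))\Big\},
\]
where balls are open. The Hardy--Littlewood maximal inequality gives
\begin{equation}\label{eq:maximal}
|\{x\in D:M(x)>a\}|\le C|D|/a,\qquad a>0 .
\end{equation}

Now fix $x\in D$ with $M(x)<\infty$, and write
\[
g=G(x,\cdot),\quad\omega=\omega_x,\quad R=T(x)^{1/2},\quad M=M(x),\quad m(r)=\omega(B(x,r)).
\]
The function $T$ is continuous on $\R^d$, the function $g$ is continuous away from $x$, and both vanish on $\partial D$ (see \cite{ChungZhao} for these standard facts).
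Inside $D$ we have $d\omega=gV\,dy$ and $d\mu=TV\,dy$. Hence
\begin{equation}\label{eq:symmetry}
T\,d\omega=g\,d\mu\quad\text{on }\R^d .
\end{equation}
Dynkin's formula states that $\int f\,d\omega-f(x)=\int g\,\Delta f\,dy$ for smooth $f$. So, as distributions on $\R^d$,
\begin{equation}\label{eq:laplace}
\Delta g=\omega-\delta_x,\qquad\Delta T=\mu-1_D .
\end{equation}
The choice $f(y)=|y-x|^2$ gives
\begin{equation}\label{eq:second}
\int|y-x|^2\,\omega(dy)=2dR^2 .
\end{equation}
For $d=2$, we convolve the first equation in \eqref{eq:laplace} with the fundamental solution and use $|y-z|\le|y-x|+|z-x|$. Together with Jensen's inequality and \eqref{eq:second}, this yields
\begin{equation}\label{eq:g2}
g(y)\le\frac1{2\pi}\int\log\left(1+\frac{|z-x|}{|y-x|}\right)\omega(dz)\le\frac1{2\pi}\log\left(1+\frac{2R}{|y-x|}\right).
\end{equation}
For $d=3$ we have
\begin{equation}\label{eq:g3}
g(y)\le C\min\left\{\frac1{|y-x|},\ \frac{R^2}{|y-x|^3}\right\}.
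\end{equation}
Here the first bound is domination by the Newtonian kernel. The second is the mean value inequality in the ball $B(y,|y-x|)$, where $g$ is subharmonic.

\begin{lemma}\label{lem:small}
For $0<r\le R$,
\[
m(r)\le CM\,\frac{r^2}{R^2}\log\frac{eR}r\quad(d=2),\qquad m(r)\le CM\,\frac{r^2}{R^2}\quad(d=3).
\]
\end{lemma}

\begin{proof}
Since $m\le1\le M$, we may assume that $r\le R/2$.
Let $B=B(x,2r)$. Denote by $\Gamma_B$ the Dirichlet Green's function of $-\Delta$ in $B$, and by $P_B$ the Poisson integral.
By \eqref{eq:laplace} and the Riesz decomposition of subharmonic functions \cite{Armitage},
\[
T+\Gamma_B\mu=P_BT+\Gamma_B1_D\quad\text{in }B,\qquad
g+\Gamma_B\omega=P_Bg+\Gamma_B(x,\cdot)\quad\text{in }B\setminus\{x\}.
\]
We integrate the first identity over $B$ against $\omega$ and the second against $\mu$, which has no atom at $x$.
The two left-hand sides then agree, by \eqref{eq:symmetry} and the symmetry of $\Gamma_B$.
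All terms are non-negative, so
\begin{equation}\label{eq:reciprocity}
\int_BP_BT\,d\omega\le\mu(B)\max_{\partial B}g+\Gamma_B\mu(x).
\end{equation}

The first identity at the point $x$ shows that
\[
P_BT(x)\ge T(x)-\Gamma_B1(x)=R^2-\frac{(2r)^2}{2d}\ge\frac34R^2 .
\]
By Harnack's inequality, $P_BT\ge cR^2$ in $B(x,r)$.
The left-hand side of \eqref{eq:reciprocity} is thus at least $cR^2m(r)$.
On the right-hand side, $\mu(B)\le CMr^d$ and
\[
\Gamma_B\mu(x)=C\int_0^{2r}\mu(B(x,s))\,s^{1-d}\,ds\le CMr^2 .
\]
It remains to bound $\max_{\partial B}g$ by \eqref{eq:g2} or by the first term in \eqref{eq:g3}.
\end{proof}

\begin{lemma}\label{lem:pointwise}
We have
\[
\theta(x)\le\tfrac14\log(M\log M)+C\quad(d=2),\qquad\theta(x)\le C\sqrt{\log M}\quad(d=3).
\]
\end{lemma}

\begin{proof}
Let $d=2$. Then $\theta(x)=4\pi\int g\,d\omega$.
We insert the first bound in \eqref{eq:g2} and use $\log(1+b/a)\le\log2+\int_0^\infty1_{\{a<r\le b\}}\,dr/r$. This gives
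\[
\theta(x)\le2\log2+2\int_0^\infty m(r)\big(1-m(r)\big)\frac{dr}r .
\]
Put $\rho=R(M\log M)^{-1/2}$.
By Lemma \ref{lem:small}, the integral over $(0,\rho)$ is at most $CM(\rho/R)^2\log(eR/\rho)\le C$.
By \eqref{eq:second}, $1-m(r)\le4R^2/r^2$, so the integral over $(R,\infty)$ is at most $2$.
Since $m(1-m)\le\frac14$, the integral over $(\rho,R)$ is at most $\frac14\log(R/\rho)=\frac18\log(M\log M)$.

Let $d=3$ and put $\rho=RM^{-1/2}$. For any Borel set $F\subset D$, the Cauchy--Schwarz inequality gives
\[
\int_Fg^2V^{1/2}\,dy\le\omega(F)^{1/2}\left(\int_Fg^3\,dy\right)^{1/2}.
\]
On the shell $2^{-j-1}\rho\le|y-x|<2^{-j}\rho$, $j\ge0$, Lemma \ref{lem:small} and \eqref{eq:g3} bound the right-hand side by $C2^{-j}$.
On the set $|y-x|\ge\rho$ we use $\omega(F)\le1$ and, again by \eqref{eq:g3}, $\int_Fg^3\le C\log(R/\rho)+C\le C\log M$.
Summing these bounds completes the proof.
\end{proof}

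\subsection{Extremal length-scalings}

The planar proof loses little when $m(r)$ stays close to $\frac12$ over a long range of radii.
We therefore place small discs of short length-scaling in a background of long length-scaling, and tune them so that a path started in a disc dies in that disc with probability about one half.

\begin{lemma}\label{lem:examples}
For every sufficiently large $L$, there are a periodic admissible $\ell$ and a radius $n$ with the following property.
\begin{itemize}
\item[(i)] If $d=2$, then $\theta_{B(x,n)}(x)\ge\frac12L+\frac14\log L-C$ on a periodic set of density $\pi e^{-2L}$.
\item[(ii)] If $d=3$, then $\theta_{B(x,n)}(x)\ge c\sqrt L$ on a periodic set of density $ce^{-3L}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r=e^{-L}$ and $S=B(0,r)$.
By periodicity and monotonicity in the domain, it suffices to bound $\theta_\Omega$ from below on $S$, for some ball $\Omega$.
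We write $G=G_\Omega$, and $\Gamma$ for the Dirichlet Green's function of $-\Delta$ in $\Omega$.
Then $0\le G\le\Gamma$ and $G=\Gamma-GV\Gamma$.

(i) Let $a=\sqrt L$, $\Omega=B(0,a)$, $q=\frac1{2\pi}\log(a/r)$ and
\[
V=\frac1L+\frac1{q|S|}\sum_{k\in\Z^2}1_{k+S}=V'+\frac{1_S}{q|S|} .
\]
The explicit Green's function of the disc satisfies $\Gamma(y,z)\le\frac1{2\pi}\log(2a/|y-z|)$, and
\[
\frac1{|S|}\int_S\Gamma(z,y)\,dy=q+O(1)\quad\text{uniformly for }z\in S .
\]
Since $1/q\le2\pi/L$, we have for $y\in S$
\[
\int_\Omega\Gamma(y,z)^2V'(z)\,dz\le\frac CL\Big(a^2+\sum_{0<|k|\le2a}\log^2\frac{4a}{|k|}\Big)\le C .
\]
By the Cauchy--Schwarz inequality, $0\le GV'\Gamma\le C$ on $S\times S$.

Fix $x\in S$, and let $\bar G$ be the average of $G(x,\cdot)$ over $S$.
Averaging the identity $G=\Gamma-GV\Gamma$ over $y\in S$ gives
\[
\bar G=q+O(1)-\frac{\bar G}q\big(q+O(1)\big).
\]
As $0\le\bar G\le q+C$, it follows that $\bar G=q/2+O(1)$. By Jensen's inequality,
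\[
\theta_\Omega(x)\ge\frac{4\pi\bar G^2}q\ge\pi q-C=\frac L2+\frac{\log L}4-C .
\]

(ii) Let $\Omega=B(0,1)$ and $V(y)=\varepsilon L^{-1}\max\{\operatorname{dist}(y,2\Z^3),r\}^{-2}$, where $\varepsilon>0$ is a small constant.
By Newton's theorem, the potential $\int_\Omega V(z)|y-z|^{-1}dz$ is largest at $y=0$, where it is at most $C\varepsilon$.
The inequality
\[
\frac1{|x-z||z-y|}\le\frac1{|x-y|}\left(\frac1{|x-z|}+\frac1{|z-y|}\right)
\]
then shows that $\Gamma V\Gamma(x,y)\le C\varepsilon/|x-y|$.
For $x\in S$ and $2r\le|y|\le\frac12$, we have $\Gamma(x,y)\ge c/|y|$ and $|x-y|\ge|y|/2$.
So $G(x,y)\ge c/|y|$, once $\varepsilon$ is fixed small enough. Hence
\[
\theta_\Omega(x)\ge\frac c{\sqrt L}\int_{2r\le|y|\le1/2}\frac{dy}{|y|^3}\ge c\sqrt L .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:tails}
Consider setting (D) or (S), and take suprema over all hyperpriors of that setting.
The following bounds hold for all $\lambda,t\ge1$, with absolute constants.
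If $d=2$, then
\begin{align}
c\lambda e^{-4\lambda}&\le\sup\PP\big(\theta(X)>\lambda\big)\le C\lambda e^{-4\lambda},\label{eq:theta2}\\
c\,t^{1/2}e^{-2\sqrt2\,t}&\le\sup\PP\big(|v(X)|>\tau t\big)\le Cte^{-2\sqrt2\,t}.\label{eq:v2}
\end{align}
If $d=3$, then
\begin{align}
ce^{-C\lambda^2}&\le\sup\PP\big(\theta(X)>\lambda\big)\le Ce^{-c\lambda^2},\label{eq:theta3}\\
ce^{-Ct^{4/3}}&\le\sup\PP\big(|v(X)|>\tau t\big)\le Ce^{-ct^{4/3}}.\label{eq:v3}
\end{align}
\end{theorem}

\begin{proof}
By monotonicity, it suffices to treat large $\lambda$ and $t$.
By Lemma \ref{lem:pointwise}, $\theta(x)>\lambda$ implies $M(x)>ce^{4\lambda}/\lambda$ when $d=2$, and $M(x)>e^{c\lambda^2}$ when $d=3$.
The upper bounds in \eqref{eq:theta2} and \eqref{eq:theta3} follow from \eqref{eq:maximal} and Lemma \ref{lem:transfer}(i).

For the lower bounds we combine Lemmas \ref{lem:examples} and \ref{lem:transfer}(ii).
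When $d=2$, we choose $L$ so that $\frac12L+\frac14\log L-C=\lambda+1$. Then $e^{-2L}=cLe^{-4\lambda}$ and $L\ge\lambda$.
When $d=3$, we take $L=C\lambda^2$.

Next, $\PP(|v(X)|>\tau t)=\PP(\theta(X)>t^2/\xi^2)$.
Let $d=2$. We use the classical identity $\E\,e^{-s/\xi^2}=e^{-\sqrt{2s}}$ and its derivative at $s=4t^2$, and obtain
\[
\PP\big(|v(X)|>\tau t\big)\le C\,\E\Big[\Big(1+\frac{t^2}{\xi^2}\Big)e^{-4t^2/\xi^2}\Big]=C\Big(1+\frac t{2\sqrt2}\Big)e^{-2\sqrt2\,t}.
\]
Conversely, the probability is at least $\PP(\theta(X)>\lambda)\,\PP(|\xi|>t/\sqrt\lambda)$.
For $\lambda=t/(2\sqrt2)$, the first factor can be made at least $cte^{-\sqrt2t}$, and the second is at least $ct^{-1/2}e^{-\sqrt2t}$. This proves \eqref{eq:v2}.

For $d=3$, the probability lies between the product and the sum of $\PP(\theta(X)>t^{2/3})$ and $\PP(|\xi|>t^{2/3})$. This proves \eqref{eq:v3}.
\end{proof}

\begin{remark}\label{rem:exp}
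In the plane, $\E\exp(a|v(X)|/\tau)$ is bounded uniformly over hyperpriors when $a<2\sqrt2$.
At $a=2\sqrt2$ it is unbounded, because of the factor $t^{1/2}$ in \eqref{eq:v2}, so a countable mixture gives a single hyperprior for which it is infinite.
In dimension three it is uniformly bounded for every $a$.
\end{remark}

\begin{remark}
The upper bounds in \eqref{eq:v2} and \eqref{eq:v3} pass to weak limits of the law of $v(X)$.
Hence, for fixed $\sigma$, no sequence of hyperpriors produces a Cauchy or Student marginal in the limit.
\end{remark}

\section{One-dimensional hypermodels}
\label{sec:line}

For $d=1$ the power of $V$ in \eqref{eq:theta} exceeds one. A narrow peak of $V$ can then inject much noise while damping little, and the preceding bounds fail.

\begin{theorem}\label{th:line}
Let $d=1$.
\begin{itemize}
\item[(i)] In both settings, the supremum of $\PP(|v(X)|>\tau t)$ over hyperpriors equals $1$ for every $t$.
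\item[(ii)] Let $D=(0,1)$, and let $f(t)$ decrease to zero as $t\to\infty$. There is a hyperprior with smooth realisations $\ell\le1$ such that $\PP(|v(x)|>\tau t)\ge f(t)$ for all $x\in[\frac14,\frac34]$ and all large $t$.
\item[(iii)] Let $D=(0,1)$ and $\ell=e^u$, where $u$ is the Cauchy walk. Then $\PP(|v(x)|>\tau t)\ge c\,(t\log t)^{-4}$ for all $x\in[\frac14,\frac34]$ and all large $t$.
\end{itemize}
\end{theorem}

\begin{proof}
On $(0,1)$, let $\psi_0$ and $\psi_1$ solve $\psi''=V\psi$ with $\psi_0(0)=\psi_1(1)=0$ and $\psi_0'(0)=-\psi_1'(1)=1$.
Then $G(x,y)=\psi_0(x)\psi_1(y)/\psi_0(1)$ for $x\le y$.
By convexity, $\psi_0(x)\ge x$, $\psi_1(y)\ge1-y$ and $\psi_0\le\psi_0'$.
Thus $\psi_0''\le V\psi_0'$, and $\psi_0(1)\le\exp\int_0^1V$. It follows that
\begin{equation}\label{eq:line}
\theta_{(0,1)}(x)\ge\frac1{64}\exp\Big(-2\int_0^1V\Big)\int_{1/4}^{3/4}V^{3/2},\qquad x\in[\tfrac14,\tfrac34].
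\end{equation}

Fix a smooth non-zero function $\varphi\ge0$ supported in $[-\frac18,\frac18]$. For $K\ge1$, put
\[
V(x)=1+K^2\sum_{j\in\Z}\varphi\big(K^2(x-j/2)\big).
\]
For $V$ and all its translates, the right-hand side of \eqref{eq:line} is at least $cK$.
Part (i) follows from Lemma \ref{lem:transfer}(ii) with $\delta=1$, on letting $K\to\infty$.
For (ii), take $K$ random. Then $\PP(|v(x)|>\tau t)\ge\PP(|\xi|>1)\,\PP(cK>t^2)$, and the tail of $K$ can be chosen as heavy as we wish.

For (iii), recall that $u$ has L\'evy measure $dz/(\pi z^2)$.
We split $u$ into its jumps of modulus larger than one and an independent remainder. With probability at least $\frac12$, the remainder is bounded by $C$ on $[0,1]$.
For $k\ge2$, require in addition that there are exactly two large jumps.
The first occurs in $[\frac13,\frac12]$ and has size in $[-k-1,-k]$. The second follows after a delay in $[e^{-2k},2e^{-2k}]$ and has size in $[k,k+1]$.
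This event has probability at least $ck^{-4}e^{-2k}$.
On it, $V$ is comparable to $e^{2k}$ between the jumps and to $1$ elsewhere, so $\theta(x)\ge ce^k$ by \eqref{eq:line}.
We conclude by taking $e^k=Ct^2$.
\end{proof}

\section{Discretisation without moment conditions}
\label{sec:discrete}

The mean-square convergence in \cite[Section 4]{RGLM} rests on elliptic estimates whose constants must be integrable under the hyperprior.
We now show that no such condition is needed when $d=2,3$, and that some condition is needed when $d=1$.

Let $D=(0,1)^d$ with the Dirichlet or the periodic boundary condition, and let $1/h$ be an integer.
We identify a function on the mesh (its interior nodes, in the Dirichlet case) with the function that is constant on the cube of side $h$ centred at each node, and zero elsewhere.
Let $P_h$ be the orthogonal projection of $L^2(D)$ onto these functions, and let $\Delta_h$ be the $(2d+1)$-point Laplacian.
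The discrete field solves
\[
\left(1-(\ell^h)^2\Delta_h\right)v^h=\sigma(\ell^h)^{d/2}P_hw ,
\]
where $\ell^h$ is a positive mesh function and $(\ell,\ell^h)$ is independent of $w$.

In the periodic case, a constant $\ell$ gives the spatial mean of $v$ the variance $\sigma^2\ell^d$, which has no universal bound.
We therefore let $\Pi$ subtract the spatial mean in the periodic case, and let $\Pi$ be the identity in the Dirichlet case.

\begin{theorem}\label{th:discrete}
Suppose that the realisations of $\ell$ are continuous and positive on $\overline D$ (on the torus, in the periodic case), and that the maximum of $|\ell^h-\ell|$ over the nodes tends to zero in probability.
If $d=2$ or $3$, then for every $1\le p<\infty$,
\[
\E\,\|\Pi(v^h-v)\|_{L^2(D)}^p\to0\quad\text{as }h\to0 .
\]
If $d=1$, with the Dirichlet condition and $\ell^h=\ell$ at the nodes, there is a hyperprior with smooth realisations for which $\E\|v^h-v\|_{L^2(D)}^2=\infty$ for every $h$.
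\end{theorem}

\begin{proof}
Let $d=2$ or $3$, and put $J=(1-\Delta)^{-1}$ and $J_h=(1-\Delta_h)^{-1}P_h$.
The normalised eigenfunctions $e_k$ of $-\Delta_h$ are sampled trigonometric functions. They are uniformly bounded, and their eigenvalues satisfy $\lambda_k\ge c|k|^2$.
For fixed $k$, both converge to their continuum counterparts.
Since $\sum_{k\ne0}|k|^{-4}<\infty$, we have $J_h\to J$ in Hilbert--Schmidt norm.

Let $V_h=(\ell^h)^{-2}$ on the mesh cubes and $V_h=V$ elsewhere.
Then $v=\sigma Sw$ and $v^h=\sigma S_hw$, where
\[
S=\big(1+J(V-1)\big)^{-1}JV^{1-d/4},\qquad S_h=\big(1+J_h(V_h-1)\big)^{-1}J_hV_h^{1-d/4}.
\]
As $V_h\to V$ uniformly in probability, $\|S_h-S\|_{\rm HS}\to0$ in probability.

We claim that $\|\Pi S_h\|_{\rm HS}\le C$ for every $\ell^h$.
Let $G_h\ge0$ be the kernel of $(V_h-\Delta_h)^{-1}$, and put $T_h(y)=\int G_h(x,y)\,dx$.
Since $(V_h-\Delta_h)1\ge V_h$ on the mesh, we have $\int V_h(x)G_h(x,y)\,dx\le1$, and hence $\int V_hT_h\le1$.
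It also follows that $\Delta_hG_h(\cdot,y)$ has $L^1$-norm at most $2$.
So $|\langle G_h(\cdot,y),e_k\rangle|\le C\min\{T_h(y),|k|^{-2}\}$ for $k\ne0$.
Summing the squares gives $\|\Pi G_h(\cdot,y)\|_{L^2}^2\le CT_h(y)^{2-d/2}$. As $2-d/2\le1$,
\[
\|\Pi S_h\|_{\rm HS}^2\le C\int_D(V_hT_h)^{2-d/2}\,dy\le C .
\]
The same bound holds for the limit $\Pi S$.
Given $(\ell,\ell^h)$, the error is Gaussian, and its $p$th moment is at most $C_p\sigma^p\|\Pi(S_h-S)\|_{\rm HS}^p$.
Bounded convergence proves the first assertion.

For $d=1$, take the hyperprior of Theorem \ref{th:line}(ii) with $f(t)=1/t$. Then $\E\|v\|_{L^2}^2=\infty$.
On the other hand $\ell\le1$, so the discrete maximum principle gives $\max|v^h|\le\sigma\max|P_hw|$. Hence $\E\|v^h\|_{L^2}^2<\infty$.
\end{proof}

\section{Deep hypermodels}
\label{sec:deep}

We finally iterate the Gaussian hypermodel of \cite{RGLM} on $\R^d$.
Put $v_0=0$, and define $v_{k+1}$ by \eqref{eq:solution} with $\ell=\exp(v_k)$ and a fresh white noise.
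Each layer is in setting (S), so the upper bounds of Theorems \ref{th:variance} and \ref{th:tails} hold at every depth.

\begin{theorem}\label{th:deep}
Let $d=3$, or let $d=2$ and $\tau<\sqrt2$.
Then the fields $v_k$ have continuous versions, and their laws are tight in $C(\R^d)$ with the topology of locally uniform convergence.
Moreover, there is a stationary law on $C(\R^d)$ that is unchanged by adding a layer.
\end{theorem}

\begin{proof}
Let $v$ be the field generated by a stationary hyperprior.
It is the limit in $L^2(\PP;L^2_{\rm loc})$ of the Dirichlet solutions on large balls, so it solves \eqref{eq:spde} in the sense of distributions.
Let $\Gamma$ be the fundamental solution of $-\Delta$. In a ball $B$ we can write
\begin{equation}\label{eq:local}
v=\eta-\Gamma*(1_BVv)+\chi,\qquad\eta=\sigma\,\Gamma*(1_BV^{1-d/4}w),
\end{equation}
where $\chi$ is harmonic. In this proof, constants may depend on $B$ and $\sigma$.

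Take $p=4$ if $d=3$, and $1<p<\sqrt2/\tau$ if $d=2$. Fix $q\in(d/2,p)$.
Given $V$, the field $\eta$ is Gaussian. By H\"older's inequality, there is an $\varepsilon>0$ such that
\[
\E[\eta(x)^2\mid V]+|x-x'|^{-\varepsilon}\,\E[(\eta(x)-\eta(x'))^2\mid V]\le C\|V\|_{L^p(B)}^{2-d/2}
\]
for distinct $x,x'\in B$.
Kolmogorov's criterion then controls a H\"older norm of $\eta$ in terms of $\|V\|_{L^p(B)}$.
The second term of \eqref{eq:local} has a H\"older norm bounded by $C\|Vv\|_{L^q(B)}$.
On a smaller ball, $\chi$ and its gradient are bounded by $C\|\chi\|_{L^1(B)}$.
By Theorem \ref{th:tails}, $v(x)$ has moments of all orders, so $v$ is continuous.

For $v=v_{k+1}$ we have $V=e^{-2v_k}$, and Remark \ref{rem:exp} gives $\sup_k\E\,V(x)^p<\infty$.
By H\"older's inequality, also $\sup_k\E|V(x)v(x)|^q<\infty$.
All the norms above are thus bounded in probability uniformly in $k$, which proves tightness.

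Let $\mathcal P$ be the affine map on stationary laws on $C(\R^d)$ that adds one layer.
The Ces\`aro averages of the laws of the $v_k$ have a subsequence $\pi_j$ that converges to a stationary law $\pi$, and $\mathcal P\pi_j\to\pi$ as well.
It remains to show that the finite-dimensional distributions of $\mathcal P\pi_j$ converge to those of $\mathcal P\pi$.
This convergence holds if $v$ is replaced by the Dirichlet solution $v^{(n)}$ on $B(0,n)$, whose conditional covariance depends continuously on $V$.

To remove the truncation, let $b$ be Brownian motion with generator $\Delta$ started from $x$, with expectation $\mathbf E_x$.
Let $\zeta_n$ be its exit time from $B(0,n)$, and put $A_n=\int_0^{\zeta_n}V(b_t)\,dt$.
The strong Markov property gives
\[
G_{\R^d}(x,\cdot)-G_{B(0,n)}(x,\cdot)=\mathbf E_x\big[e^{-A_n}G_{\R^d}(b_{\zeta_n},\cdot)\big].
\]
So the conditional variance of $v(x)-v^{(n)}(x)$ is at most $\tau^2\,\mathbf E_x[e^{-2A_n}]\,\mathbf E_x[\theta(b_{\zeta_n})]$.
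The last factor has mean at most one by Theorem \ref{th:variance}. Therefore, under every stationary hyperprior,
\[
\E|v(x)-v^{(n)}(x)|\le\tau\left(\E\,\mathbf E_xe^{-2A_n}\right)^{1/2}.
\]
Since $\mathbf E_xe^{-2A_n}$ is a bounded continuous function of the previous layer, the right-hand side under $\pi_j$ converges to its value under $\pi$.
Under $\pi$ the process $V(b_t)$ is stationary and strictly positive, so $A_n\to\infty$ almost surely.
That value thus tends to zero as $n\to\infty$, and $\mathcal P\pi=\pi$.
\end{proof}

\section{Conclusion and discussion}

We have found the limits of what a hyperprior on the length-scaling can do to the marginals of the Mat\'ern field \eqref{eq:spde}, on spatial average with the Dirichlet condition and pointwise for stationary hyperpriors.
In dimensions two and three, the variance never exceeds its constant-parameter value.
The heaviest tail is exponential with rate $2\sqrt2/\tau$ in the plane, and has Weibull exponent $4/3$ in space.
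Neither restriction holds on the line, so one-dimensional experiments can overstate how heavy-tailed the model is in imaging problems.
To obtain heavier marginals there, one has to go beyond the length-scaling, for example by randomising the amplitude $\sigma$, an extension proposed in \cite{RGLM}.

Some questions are left open.
The two bounds in \eqref{eq:v2} differ by a factor $t^{1/2}$, and we have not identified the best constant in the exponent of \eqref{eq:v3}.
Theorem \ref{th:deep} gives the existence of an invariant law, but neither its uniqueness nor convergence to it.
We also do not know whether the condition $\tau<\sqrt2$ is necessary there.

\end{document}
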